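# A SHORT PROOF OF THE UNIFORM RATE FOR THE SMOOTHED CENSORED QUANTILE REGRESSION PROCESS

Claude

*Autonomous unpublished manuscript*

Smoothed sequential estimating equations make censored quantile regression practical when there are many covariates. He, Pan, Tan and Zhou (2022) showed that the resulting coefficient process converges uniformly at the rate $\sqrt{(p+\log n)/n}$. We give a short proof of their theorem. Both terms of the estimating equation are gradients of convex Lipschitz functions, so one concentration bound for function values controls the whole recursion. The proof yields explicit constants, needs no lower bound on the bandwidth, and also applies to the unsmoothed estimator.

## 1. Introduction

Survival studies often end before every subject has experienced the event of interest. Censored quantile regression uses such data to describe how covariates act on each part of the survival distribution. The standard estimators, due to Portnoy [10] and to Peng and Huang [9], move upward through a grid of quantile levels. The equation at each level contains all the earlier estimates, and the main theoretical task is to control the error inherited from them.

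For the martingale-based method, this was done in fixed dimension by [9, 13] and under sparsity by [14]. He, Pan, Tan and Zhou [4] introduced a smoothed version and obtained its uniform rate when the dimension $p$ grows with the sample size $n$. That result, their Theorem 3.1, is the subject of this paper. We do not revisit their Bahadur representation, bootstrap theory or penalized estimator. More recently, [6] studied a related one-step estimator that starts from a consistent pilot and has stochastic error of order $\sqrt{p\log(n)/n}$.

The proof in [4] has three probabilistic components, given in Lemmas B.2–B.5 of its supplement. The first is concentration of the estimating functions at the true coefficients. The second is empirical strong convexity in a ball whose radius is comparable to the bandwidth. The third is a uniform linearization of a vector-valued empirical process, which handles the inherited error. The last two deteriorate as the bandwidth shrinks.

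We replace all three by one scalar bound. The at-risk term, which carries the earlier estimates, is itself the gradient of a convex function, and a directional derivative of a convex function is at most a difference quotient. We take the step of this quotient to be the current error radius. The inherited error is then controlled by function values at the cost of a constant factor, which the recursion can absorb.

The individual tools are classical. Locating a convex minimizer by comparing values on a sphere is the method of Hjort and Pollard [5]. The passage from convex functions to their gradients appears in Rockafellar [11, Theorem 25.7], and has statistical versions in [8] and [3]. Our concentration step is the usual one for Lipschitz losses, as in van de Geer [12]. Third moments are used to bound population curvature as in [1]. The bias calculation and the recursively growing radii follow [4], and the underlying identity is from [9]. Our contribution is to apply the difference quotient to the at-risk term, which lets these tools prove the theorem without further machinery.

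Section 2 defines the estimator and Section 3 states the results. Appendices A and B contain the complete proof. Appendix C, which the proof does not use, shows that a moment convention adopted in [4] cannot simply be dropped.

NOTATION. We write $\|\cdot\|$ for the Euclidean norm and $\|v\|_\Sigma=\|\Sigma^{1/2}v\|$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that do not depend on $(n,p)$. Empty sums are zero.

## 2. Censored Quantile Regression

Let $z$ be a response and $C$ a censoring variable, independent given a covariate vector $x\in\mathbb R^p$ that includes an intercept. We observe $n$ independent copies $(y_i,\Delta_i,x_i)$ of $(y,\Delta,x)$, where $y=\min(z,C)$ and $\Delta=1(z\le C)$. The model is

$$
F_z^{-1}(\tau\mid x)=x^{\mathrm T}\beta^*(\tau),\qquad \tau\in[\tau_L,\tau_U]\subset(0,1).
$$

As in [4], we assume $\mathbb P\{y\le x^{\mathrm T}\beta^*(\tau_L),\ \Delta=0\}=0$.

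Fix a grid $\tau_L=\tau_0<\dots<\tau_m=\tau_U$, and put

$$
\beta_k^*=\beta^*(\tau_k),\qquad H(u)=-\log(1-u),\qquad w_j=H(\tau_{j+1})-H(\tau_j).
$$

For a kernel $K$ and a bandwidth $h>0$, let $\bar K_h(t)=\int_{-\infty}^{t/h}K(u)\,du$. The estimator of [4] takes $\hat\beta_k$, for $k=0,\dots,m$ in turn, to be a root of

$$
\hat Q_k(\beta)=\frac1n\sum_{i=1}^n\Big\{\Delta_i\bar K_h(x_i^{\mathrm T}\beta-y_i)-\tau_0-\sum_{j<k}w_j\bar K_h(y_i-x_i^{\mathrm T}\hat\beta_j)\Big\}x_i .
$$

It then sets $\hat\beta(\tau)=\hat\beta_k$ on $[\tau_k,\tau_{k+1})$ and $\hat\beta(\tau_U)=\hat\beta_m$.

## 3. Theoretical Analysis

### 3.1. Regularity conditions

We need only the following parts of Conditions 3.1–3.4 in [4].

**Condition 3.1** (Kernel). $K$ is a symmetric probability density, and $\kappa_\ell=\int|u|^\ell K(u)\,du$ is finite for $\ell=1,2$.

**Condition 3.2** (Design). $\Sigma=\mathbb E(xx^{\mathrm T})$ is positive definite, and $\|\Sigma^{-1/2}x\|\le\zeta_p<\infty$ almost surely.

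**Condition 3.3** (Densities). For almost every $x$, the function $F_z(\cdot\mid x)$ is continuous, and

$$
F_y(t\mid x)=\mathbb P(y\le t\mid x),\qquad G(t\mid x)=\mathbb P(y\le t,\Delta=1\mid x)
$$

have densities $f_y\le\bar f$ and $g$. At every $q=x^{\mathrm T}\beta^*(\tau)$ with $\tau\in[\tau_L,\tau_U]$,

$$
g(q+s\mid x)\ge\underline g>0\qquad(|s|\le1/2),
$$

$$
\max\big\{|g(q+s\mid x)-g(q\mid x)|,\ |f_y(q+s\mid x)-f_y(q\mid x)|\big\}\le l_1|s|\qquad(s\in\mathbb R).
$$

**Condition 3.4** (Grid). Every spacing is at least $1/n$, and the largest spacing satisfies $\delta^*\lesssim n^{-1/2}$.

These conditions imply $\underline g\le\bar f$, $p\le\zeta_p^2$ and $m<n$. Define

$$
m_3=\sup_{\|u\|=1}\mathbb E|u^{\mathrm T}\Sigma^{-1/2}x|^3 .
$$

In [4], both $m_3$ and its fourth-moment analogue $m_4$ are treated as dimension-free constants. This convention is used in Section B.2 of the supplement and stated in Section C.2. We keep it for $m_3$ in Theorem 3.1 and do not use $m_4$.

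### 3.2. Uniform rate of convergence

**THEOREM 3.1** (Uniform consistency; [4, Theorem 3.1]). *Under Conditions 3.1–3.4, suppose that for some $\gamma\in[1/4,1/2)$,*

$$
h\asymp\Big(\frac{p+\log n}{n}\Big)^\gamma,\qquad n\gtrsim\big\{\zeta_p^2(p+\log n)^{1/2-\gamma}\big\}^{1/(1-\gamma)}.
$$

*There are constants $C_0,C_1$, independent of $(n,p)$, such that with probability at least $1-C_1/n$,*

$$
\sup_{\tau\in[\tau_L,\tau_U]}\|\hat\beta(\tau)-\beta^*(\tau)\|_\Sigma\lesssim\Big(\frac{1-\tau_L}{1-\tau_U}\Big)^{C_0\bar f/\underline g}\,\underline g^{-1}\sqrt{\frac{p+\log n}{n}}. \tag{1}
$$

We deduce the theorem from an explicit bound in which $m_3$ may grow and $h$ may be arbitrarily small. Set

$$
\epsilon=9\sqrt{\frac{p+\log n}{n}}+6\zeta_p\frac{\log n}{n}+l_1\kappa_2h^2+\delta^*,\qquad
R=\frac{10\epsilon}{\underline g}\Big(\frac{1-\tau_L}{1-\tau_U}\Big)^{12\bar f/\underline g}.
$$

**PROPOSITION 3.1.** *Under Conditions 3.1–3.4, suppose that $\kappa_1h\le1/8$ and $m_3R\le3/8$. With probability at least $1-2/n$, each successive equation $\hat Q_k=0$ has a root, and every choice of roots satisfies*

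$$
\sup_{\tau\in[\tau_L,\tau_U]}\|\hat\beta(\tau)-\beta^*(\tau)\|_\Sigma\le R .
$$

**Remark 3.1.** For bounded $m_3$ and $\zeta_p\asymp\sqrt p$, the proposition gives (1) whenever $p=o(n)$ and $h\lesssim\{(p+\log n)/n\}^{1/4}$. In the same setting, the hypotheses of Theorem 3.1 require at least $n\gtrsim p^{5/3}$.

## APPENDIX A: PROOFS OF THE MAIN RESULTS

Replacing $x$ by $\Sigma^{-1/2}x$ and $\beta$ by $\Sigma^{1/2}\beta$, we assume in Appendices A and B that $\Sigma=I_p$. Define

$$
\hat A(\beta)=\frac1n\sum_{i=1}^n\int_0^{x_i^{\mathrm T}\beta}\{\Delta_i\bar K_h(t-y_i)-\tau_0\}\,dt,\qquad
\hat B(\beta)=\frac1n\sum_{i=1}^n\int_0^{x_i^{\mathrm T}\beta}\{-\bar K_h(y_i-t)\}\,dt,
$$

and let $A=\mathbb E\hat A$ and $B=\mathbb E\hat B$. Both integrands are nondecreasing in $t$ and lie in $[-1,1]$. Each summand is therefore a convex, 1-Lipschitz function of $x_i^{\mathrm T}\beta$. The convex function

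$$
\hat L_k(\beta)=\hat A(\beta)+\sum_{j<k}w_j\langle\nabla\hat B(\hat\beta_j),\beta\rangle
$$

has gradient $\hat Q_k$, so its minimizers are exactly the roots of $\hat Q_k$.

### A.1. Technical lemmas

The first lemma is the only probabilistic step. The second records elementary properties of the population functions. Both are proved in Appendix B.

**LEMMA A.1.** *Let $D$ be $\hat A-A$ or $\hat B-B$. For fixed $\beta\in\mathbb R^p$ and $r>0$, with probability at least $1-n^{-2}$,*

$$
\sup_{\|v\|\le r}|D(\beta+v)-D(\beta)|\le r\epsilon .
$$

**LEMMA A.2.** *The following hold for $0\le k\le m$.*

(i) *The map $\nabla B$ is $\bar f$-Lipschitz.*

(ii) *If $\kappa_1h\le1/8$ and $m_3\|v\|\le3/8$, then*

$$
A(\beta_k^*+v)-A(\beta_k^*)\ge\langle\nabla A(\beta_k^*),v\rangle+\underline g\|v\|^2/4 .
$$

(iii) *The map $\beta^*(\cdot)$ is $\underline g^{-1}$-Lipschitz on $[\tau_L,\tau_U]$.*

(iv) $\big\|\nabla A(\beta_k^*)+\sum_{j<k}w_j\nabla B(\beta_j^*)\big\|\le\epsilon+\sum_{j<k}w_j(1+\bar f/\underline g)\epsilon$.

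### A.2. Proof of Proposition 3.1

Define deterministic radii by

$$
r_k=\frac{9\epsilon}{\underline g}+\frac{12\bar f}{\underline g}\sum_{j<k}w_jr_j,\qquad k=0,\dots,m. \tag{A.1}
$$

Since $\sum_{j<m}w_j=\log\{(1-\tau_L)/(1-\tau_U)\}$, we have

$$
r_k=r_0\prod_{j<k}\big(1+12\bar fw_j/\underline g\big)\le 9R/10 .
$$

At every $\beta_k^*$, apply Lemma A.1 to $\hat A-A$ with radius $r_k$ and to $\hat B-B$ with radius $2r_k$. All these bounds hold with probability at least $1-2(m+1)/n^2\ge1-2/n$. On this event the rest of the argument is deterministic.

*The inherited error.* Let $\|\beta-\beta_j^*\|\le r_j$ and $\|u\|=1$. The segment from $\beta$ to $\beta+r_ju$ stays within $2r_j$ of $\beta_j^*$. Using convexity, then Lemma A.1 at both endpoints, and then Lemma A.2(i), we get

$$
\begin{aligned}
\langle\nabla\hat B(\beta),u\rangle
&\le\frac{\hat B(\beta+r_ju)-\hat B(\beta)}{r_j}
\le\frac{B(\beta+r_ju)-B(\beta)}{r_j}+4\epsilon\\
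&\le\langle\nabla B(\beta_j^*),u\rangle+2\bar fr_j+4\epsilon .
\end{aligned}
$$

As $u$ is arbitrary,

$$
\|\nabla\hat B(\beta)-\nabla B(\beta_j^*)\|\le2\bar fr_j+4\epsilon\qquad\text{whenever }\|\beta-\beta_j^*\|\le r_j. \tag{A.2}
$$

*The induction.* Suppose that $\|\hat\beta_j-\beta_j^*\|\le r_j$ for all $j<k$, which is vacuous when $k=0$. For every $v$ with $\|v\|=r_k$,

$$
\begin{aligned}
\frac{\hat L_k(\beta_k^*+v)-\hat L_k(\beta_k^*)}{r_k}
&\ge\frac{\underline g\,r_k}{4}-\epsilon-\Big\|\nabla A(\beta_k^*)+\sum_{j<k}w_j\nabla\hat B(\hat\beta_j)\Big\|\\
&\ge\frac{\underline g\,r_k}{4}-2\epsilon-\sum_{j<k}w_j\big\{2\bar fr_j+(5+\bar f/\underline g)\epsilon\big\}\\
&\ge\frac{\underline g\,r_k}{4}-2\epsilon-3\bar f\sum_{j<k}w_jr_j=\frac\epsilon4>0 .
\end{aligned}
$$

The first line uses Lemmas A.1 and A.2(ii). The second uses (A.2) and Lemma A.2(iv). The third uses $(5+\bar f/\underline g)\epsilon\le6\bar f\epsilon/\underline g\le\bar fr_j$ and (A.1).

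Thus $\hat L_k$ exceeds $\hat L_k(\beta_k^*)$ on the sphere of radius $r_k$ about $\beta_k^*$, and by convexity everywhere outside it. So $\hat L_k$ attains its minimum, and every minimizer satisfies $\|\hat\beta_k-\beta_k^*\|\le r_k$. This closes the induction.

Between grid points, Lemma A.2(iii) adds at most $\delta^*/\underline g\le R/10$ to the error. The total is at most $R$. ∎

**Remark A.1.** The proof also covers $h=0$. Put $\bar K_0(t)=1(t\ge0)$, read $\nabla\hat B(\beta)$ as the subgradient $-n^{-1}\sum_i1(y_i\ge x_i^{\mathrm T}\beta)x_i$, and let $\hat\beta_k$ be any minimizer of $\hat L_k$. This is the estimator of [9], started at $\tau_L$ as in [4, Section 2.1]. Since (A.2) uses only the subgradient inequality, the same error bound holds.

### A.3. Proof of Theorem 3.1

Write $d=p+\log n$. The sample size condition gives $p\le\zeta_p^2\lesssim n^{1-\gamma}\le n^{3/4}$. Hence $d/n\lesssim n^{-1/4}$ and $\zeta_p\log(n)/n\lesssim n^{-1/2}$. Also $h^2\lesssim\sqrt{d/n}$, because $\gamma\ge1/4$. With Condition 3.4, these bounds give

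$$
\epsilon\lesssim\sqrt{d/n}\lesssim n^{-1/8}.
$$

The hypotheses of Proposition 3.1 therefore hold for all $n\ge n_0$, where $n_0$ does not depend on $(n,p)$. This proves (1) with $C_0=12$ and $C_1=\max(2,n_0)$, the probability bound being trivial for $n<n_0$. ∎

## APPENDIX B: PROOFS OF THE TECHNICAL LEMMAS

### B.1. Proof of Lemma A.1

We use three standard inequalities. Let $\xi_1,\dots,\xi_n$ be i.i.d., and let $e_1,\dots,e_n$ be independent Rademacher signs, independent of the $\xi_i$. For a countable class of functions with $|f|\le M$ and $\mathbb Ef^2\le\sigma^2$, put $Z=\sup_f|n^{-1}\sum_if(\xi_i)-\mathbb Ef|$.

- *Symmetrization* [7, Lemma 6.3]: $\mathbb EZ\le2\,\mathbb E\sup_f|n^{-1}\sum_ie_if(\xi_i)|$.
- *Contraction* [7, Theorem 4.12]: if $T\subset\mathbb R^n$ is bounded and each $\varphi_i$ is 1-Lipschitz with $\varphi_i(0)=0$, then $\mathbb E\sup_{t\in T}|\sum_ie_i\varphi_i(t_i)|\le2\,\mathbb E\sup_{t\in T}|\sum_ie_it_i|$.
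- *Bousquet's inequality* [2, Theorem 2.3], in its usual simplified form: for $t>0$, with probability at least $1-e^{-t}$, we have $Z\le2\,\mathbb EZ+\sigma\sqrt{2t/n}+8Mt/(3n)$.

Let $f_v$ be the change in one summand of $\hat A$, or of $\hat B$, from $\beta$ to $\beta+v$, where $\|v\|\le r$. The supremum in the lemma is the corresponding $Z$, and by continuity it may be taken over countably many $v$. Given the observation, $f_v$ is a 1-Lipschitz function of $x^{\mathrm T}v$ that vanishes at zero. We may therefore take $\sigma=r$ and $M=\zeta_pr$. Symmetrization, followed by contraction conditional on the data, gives

$$
\mathbb EZ\le4r\,\mathbb E\Big\|\frac1n\sum_{i=1}^ne_ix_i\Big\|\le4r\sqrt{p/n}.
$$

Bousquet's inequality with $t=2\log n$ now yields, with probability at least $1-n^{-2}$,

$$
Z\le r\Big(8\sqrt{\frac pn}+2\sqrt{\frac{\log n}{n}}+\frac{16\zeta_p\log n}{3n}\Big)\le r\epsilon. \qquad∎
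$$

### B.2. Proof of Lemma A.2

We suppress the conditioning on $x$ and write $q(\tau)=x^{\mathrm T}\beta^*(\tau)$, $q_k=q(\tau_k)$ and $S=1-F_y$. Put

$$
G_h(t)=\int G(t+hu)K(u)\,du,\qquad S_h(t)=\int S(t+hu)K(u)\,du .
$$

Fubini's theorem and the symmetry of $K$ give

$$
\nabla A(\beta)=\mathbb E\big[\{G_h(x^{\mathrm T}\beta)-\tau_0\}x\big],\qquad\nabla B(\beta)=-\mathbb E\big[S_h(x^{\mathrm T}\beta)x\big].
$$

*Proof of (i).* The function $S_h$ is $\bar f$-Lipschitz, and $\mathbb E|x^{\mathrm T}v||x^{\mathrm T}u|\le\|v\|\|u\|$ by Cauchy–Schwarz.

*Proof of (ii).* For all real $s$ we have $g(q_k+s)\ge\underline g(1-2|s|)$. Hence

$$
G_h'(q_k+s)\ge\underline g(1-2\kappa_1h-2|s|)\ge\underline g(3/4-2|s|).
$$

Integrating twice, up to $s=x^{\mathrm T}v$, and taking expectations gives

$$
A(\beta_k^*+v)-A(\beta_k^*)-\langle\nabla A(\beta_k^*),v\rangle\ge\underline g\Big(\frac38\|v\|^2-\frac{m_3}{3}\|v\|^3\Big)\ge\frac{\underline g}{4}\|v\|^2 .
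$$

*Proof of (iii).* Continuity gives $F_z(q(\tau))=\tau$, and increments of $F_z$ dominate those of $G$. So for $\tau<\tau'$,

$$
\tau'-\tau\ge G(q(\tau'))-G(q(\tau))\ge\underline g\min\{q(\tau')-q(\tau),\,1/2\}.
$$

Subdividing $[\tau,\tau']$ into pieces shorter than $\underline g/2$, we obtain

$$
0\le q(\tau')-q(\tau)\le(\tau'-\tau)/\underline g. \tag{B.1}
$$

Taking the $L^2$ norm over $x$ proves (iii).

*Proof of (iv).* There is no censoring below $q_0$, so $G(q_0)=\tau_0$. Conditional independence gives $S(q(u))=(1-u)\,\mathbb P\{C\ge q(u)\mid x\}$. The quantile transform of $z$ then yields

$$
G(q_k)-\tau_0=\int_{\tau_0}^{\tau_k}\mathbb P\{C\ge q(u)\mid x\}\,du=\int_{\tau_0}^{\tau_k}S(q(u))\,dH(u). \tag{B.2}
$$

For $u\in[\tau_j,\tau_{j+1}]$, (B.1) gives $|S(q(u))-S(q_j)|\le\bar f\delta^*/\underline g\le\bar f\epsilon/\underline g$. Since $K$ has mean zero,

$$
|G_h(q_k)-G(q_k)|=\Big|\int K(u)\int_0^{hu}\{g(q_k+s)-g(q_k)\}\,ds\,du\Big|\le\tfrac12l_1\kappa_2h^2\le\epsilon .
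$$

In the same way, $|S_h(q_j)-S(q_j)|\le\epsilon$. Inserting these three bounds into (B.2) gives, almost surely,

$$
\Big|G_h(q_k)-\tau_0-\sum_{j<k}w_jS_h(q_j)\Big|\le\epsilon+\sum_{j<k}w_j(1+\bar f/\underline g)\epsilon .
$$

Part (iv) follows because $|\xi|\le c$ implies $\|\mathbb E(\xi x)\|\le c\sup_{\|u\|=1}\mathbb E|x^{\mathrm T}u|\le c$. ∎

## APPENDIX C: THE ROLE OF THE THIRD MOMENT

The statement of Theorem 3.1 in [4] does not display $m_3$. The following example meets every displayed hypothesis and violates (1). Some restriction, such as the convention recalled in Section 3.1, is therefore needed.

Take the triangular kernel, no censoring, $[\tau_L,\tau_U]=[1/2,5/8]$ and any admissible grid. Set

$$
\gamma=1/4,\qquad p=\lfloor n^{0.56}\rfloor,\qquad M=n^{0.3},\qquad h^2=\sqrt{(p+\log n)/n}\asymp n^{-0.22}.
$$

Let $b_1,\dots,b_p$ be the standard basis. The vector $x$ equals each of $b_1,b_2$ with probability $1/4$. It equals each of $b_3,\dots,b_p$ and $x^\circ=Mb_1-(M-1)b_2$ with probability $\pi=1/(2p-2)$. Its coordinates sum to one, so a linear change of variables supplies an intercept. Every atom $b$ satisfies $b^{\mathrm T}\Sigma^{-1}b\le1/\mathbb P(x=b)$. Thus $\zeta_p^2\le2p$, and the sample size condition holds because $p^{5/3}=o(n)$.

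Given $x$, let $z$ have one of two fixed bounded Lipschitz densities with median zero. On $[-1,1]$, the density is $1/4+\min(t,0)/8$ if $x=b_1$ and $1/4$ otherwise. Then $\beta^*(\tau)=(4\tau-2)(1,\dots,1)^{\mathrm T}$, and all the density conditions of [4] hold with fixed constants.

For $j=1,2$, consider the nondecreasing function

$$
T_j(t)=\frac1n\sum_{i=1}^n1(x_i=b_j)\{\bar K_h(t-y_i)-1/2\},
$$

and put $a=\kappa_2h^2/32$. On $[-1,1]$, the two conditional distribution functions are $1/2+t/4+\min(t,0)^2/16$ and $1/2+t/4$. For large $n$ it follows that

$$
\mathbb ET_1(-2a)\ge a/8,\qquad\mathbb ET_2(-a)=-a/16 .
$$

Both $T_1(-2a)$ and $T_2(-a)$ have standard deviation at most $n^{-1/2}=o(a)$.

If $\theta$ is any root of $\hat Q_0$, the first two coordinates of the equation give

$$
|T_j(\theta_j)|\le\frac Mn\,\#\{i:x_i=x^\circ\}=O_{\mathbb P}(n^{-0.26})=o_{\mathbb P}(a),\qquad j=1,2.
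$$

By monotonicity, with probability tending to one, every root has $\theta_1<-2a$ and $\theta_2>-a$, and hence $\langle x^\circ,\theta\rangle<-Ma$. Since $\beta_0^*=0$,

$$
\|\theta-\beta_0^*\|_\Sigma\ge\sqrt\pi\,Ma\asymp n^{0.02}\sqrt{\frac{p+\log n}{n}},
$$

so (1) fails for this sequence of designs.
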